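# Which Reward Machines Make Nash Equilibria Hard? PSPACE-Completeness for Many Agents at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Summary

This paper asks whether many agents, each with a small reward machine (RM), can reach an approximate Nash equilibrium (NE) at polynomial cost. We answer this for every fixed RM that has an idle event, in games where at most two agents move at a time, with two actions each. Cost is measured against the size of the game, the inverse accuracy $1/\epsilon$ and the effective horizon $1/(1-\gamma)$. If the RM only pays Markovian rewards until a stop event, the problem is easy. For every other such RM it is PSPACE-complete.

## Contribution(s)

1. A construction of games in which *every* $\epsilon$-NE decides a quantified Boolean formula, for inverse-polynomial $\epsilon$ and $1-\gamma$. The task "first A, then B" suffices for all agents.

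   **Context:** The closest PSPACE lower bounds concern pure or payoff-constrained equilibria, which need not exist (Bouyer et al., 2015; Brice et al., 2026). Here any equilibrium is acceptable.

2. A classification of the fixed RMs with an idle event into polynomial-time and PSPACE-complete cases, for the games described above.

   **Context:** The two RMs in the running example of Subramanian et al. (2026) fall on opposite sides.

3. For the hard RMs, no polynomial-time learner exists unless PSPACE = BPP. Polynomial-size equilibrium policies do not always exist unless PSPACE = MA.

   **Context:** The guarantees of Subramanian et al. (2026) assume that each agent's RM state determines all the others. We study the problem without this assumption or their stage-game assumption.

## Abstract

Reward machines describe each agent's task compactly, but the joint machine state space grows exponentially with the number of agents. We show that, under standard complexity assumptions, this cost cannot be reduced to a polynomial when the goal is a Nash equilibrium. Fix a reward machine with an idle event, and consider games with arbitrarily many agents, of whom at most two move at a time, with two actions each. Count $1/\epsilon$ and $1/(1-\gamma)$ in the input size. Approximating the payoffs of some $\epsilon$-Nash equilibrium takes polynomial time if the machine pays Markovian rewards until a stop event, and is PSPACE-complete otherwise. The lower bound allows arbitrary history-dependent policies, including those supported by non-credible threats. Its proof makes the agents forecast one another so that, in every approximate equilibrium, they jointly act as the honest prover of an interactive proof.

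## 1 Introduction

A reward machine is a finite automaton that reads events and emits rewards (Toro Icarte et al., 2022). A single agent can plan over pairs of environment and RM states, so a small machine adds little cost.

Subramanian et al. (2026) seek a similar benefit in general-sum games with any number of agents. They state guarantees of convergence to Nash Q-values under several assumptions. One is that each agent's RM state determines everyone else's. They observe that this can be arranged by enlarging the machines, but the enlargement can be the product of all $N$ machines. The underlying question therefore remains: can an equilibrium be found at a cost polynomial in the *sum* of the machine sizes?

There is reason to hope so. An NE may rely on threats, and the payoff that an agent can secure depends only on its own machine. When agents move one at a time, this does give a polynomial-time algorithm (Proposition 1).

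We show that two simultaneous movers make the problem PSPACE-complete, at inverse-polynomial accuracy and polynomial effective horizon. This holds for every fixed machine with an idle event, except those that pay Markovian rewards until they stop.

The proof has to overcome two obstacles. First, an NE does not require rational play after a deviation. We therefore force the relevant agents to randomize, which puts their deviations on the path of play. Second, an approximate NE may behave arbitrarily on rare histories, and backward induction can magnify those errors exponentially. We therefore use a recursion, taken from the interactive proof for PSPACE, in which average errors only add up.

## 2 Background

A stochastic game has agents $1,\dots,N$, a finite state set $S$, an initial state $s_I$, a transition kernel $P$ and a discount factor $\gamma<1$. Each state lists the agents that move there, their actions, and rational transition probabilities for each joint action of these movers.

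A game is **2×2** if every state has at most two movers, each with two actions. It is **acyclic** if its only cycle is the loop at a final absorbing state that pays nothing.

A policy $\pi^j$ maps each history of states and joint actions to a distribution over agent $j$'s actions. Agents randomize independently. The value of a profile $\pi$ is $V^j(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r^j_t$, starting from $s_I$. The profile is an **$\epsilon$-NE** if no agent can gain more than $\epsilon$ by changing its own policy. Subgame perfection is not required.

Deciding a quantified Boolean formula (QBF) in prenex conjunctive normal form is PSPACE-complete (Stockmeyer & Meyer, 1973). BPP is randomized polynomial time, and MA is the analogue of NP with a randomized verifier.

## 3 Related Work

RMs have been used in cooperative games (Neary et al., 2021), two-agent general-sum games (Hu et al., 2023), and the $N$-agent model that we adopt (Subramanian et al., 2026). Adalat et al. (2026) learn equilibria for temporal objectives on the product of the agents' automata. We ask whether the cost of such a product can be avoided.

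With explicit state spaces and Markovian rewards, the standard lower bounds for finding equilibria are PPAD-hardness results (Daskalakis et al., 2009; Chen et al., 2009; Daskalakis et al., 2023). Nonstationary equilibria can be found by backward induction over stage games (Kearns et al., 2000). Threats help in turn-based games and two-player repeated games (Thuijsman & Raghavan, 1997; Littman & Stone, 2005), although three-player repeated games remain PPAD-hard (Borgs et al., 2010).

The closest PSPACE lower bounds impose a condition on the equilibrium. Bouyer et al. (2015) prove hardness of the existence of a *pure* NE with one automaton per agent. Brice et al. (2026) prove hardness of the approximate existence of an NE with *prescribed payoffs*. Rajasekaran & Vardi (2025) study the verification of a given profile, also with a bounded number of simultaneous movers. Succinct planning problems and circuit-defined games are hard as well (Littman et al., 1998; Schoenebeck & Vadhan, 2012), but there a single agent's problem is already exponentially large. Our state space is explicit, and each machine has constant size.

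We borrow the interactive proof of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). Paying agents for forecasts in order to extract a computation is the idea behind rational proofs (Azar & Micali, 2012; Guo et al., 2016). Their non-cooperative version has a trusted verifier and uses an equilibrium refinement (Chen et al., 2019). Our verifier consists of strategic agents, and we use no refinement. Forcing randomization with matching pennies is a standard device in PPAD reductions.

## 4 Reward Machine Templates

**Definition 1 (Template and SGRRM).** A template is a tuple $R=\langle U,u_I,E,\delta,\sigma\rangle$. It has finite sets $U$ of states and $E$ of events, an initial state $u_I$, transitions $\delta:U\times E\to U$ and rewards $\sigma:U\times U\to\mathbb Q$.

In a stochastic game with RMs (SGRRM), each agent $j$ has a template and a labelling $L^j:S\to E$. When play enters $s'$, the agent's RM moves from $u$ to $u'=\delta(u,L^j(s'))$ and pays $\sigma(u,u')$.

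**Assumption 1 (Idle event).** There is an event $\mathsf{nil}$ such that $\delta(u,\mathsf{nil})=u$ and $\sigma(u,u)=0$ for all $u$.

For a word $w\in E^*$, let $F_u(w)$ be the total undiscounted reward for reading $w$ from state $u$, and write $F=F_{u_I}$. We extend these functions linearly to finite combinations of words, including lotteries.

**Definition 2 (Stop-Markov).** A template is stop-Markov if there is a set $E_{\rm stop}\subseteq E$ with the following property. For every word, $F(e_1\cdots e_k)$ is the sum of $F(e_i)$ over the positions $i$ that are not preceded by an event of $E_{\rm stop}$.

In Figure 1 of Subramanian et al. (2026), the first machine pays $+1$ for a meeting or $-1$ for damaging a plant, and then stops. It is stop-Markov. The second pays for coffee followed by a meeting. It is not stop-Markov, since neither event pays alone. Neither is its two-state variant, which returns to the start after the meeting.

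**Definition 3 (The problem NASH($R$)).** The input is a rational $\epsilon\in(0,1)$ and an SGRRM in which every agent has template $R$. The output is a vector within $\epsilon$, in each coordinate, of the value vector of some $\epsilon$-NE. The *size* of an instance is its description length plus $1/\epsilon+1/(1-\gamma)$.

The output is short, so hardness cannot come from having to write down a large policy. We call the problem PSPACE-complete if it can be solved in polynomial space and QBF reduces to it in polynomial time with one call.

## 5 Forecasting with Reward Machines

Fix a template $R$ that satisfies Assumption 1 and is not stop-Markov. This section builds a game $G_\Phi$ from a QBF $\Phi$. Both lemmas are proved in Appendix B.

### 5.1 Memory and Payments

**Lemma 1.** There are a word $z$ with $F(z)\neq0$, an event $e$, finitely supported rational lotteries $\mu_0,\mu_1$ over words, and $\Delta>0$ such that, with $u=\delta(u_I,e)$,
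$$F(\mu_0)\ge F(\mu_1)+\Delta,\qquad F_u(\mu_1)\ge F_u(\mu_0)+\Delta .$$

Dividing all rewards by $|F(z)|$ only rescales values and accuracies by a constant. We therefore assume $\varphi:=F(z)\in\{-1,1\}$. Fix an integer $C\ge\max_u|F_u(z)|$, and let $\kappa=1/(16C)$.

To **feed** a word to agent $j$, play passes through a path of states without movers. These states carry the letters of the word for $j$, and $\mathsf{nil}$ for everyone else. To feed a lottery, a random transition first selects the word. All other labels are $\mathsf{nil}$.

To **settle** an agent is to declare that it wins or loses. If $\varphi=1$, we feed it $z$ when it wins. If $\varphi=-1$, we feed it $z$ when it loses. Starting from $u_I$, a win is worth exactly 1 more than a loss.

The game is a sequence of blocks. Each block has one entry state, and all its paths lead to the next block. Within a block, the state records the actions and random draws made there.

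A block may produce bits for later use. Every *use* of a bit has its own agent, called a **keeper**. If the bit is 1, the producing block feeds $e$ to each of its keepers. To **read** the bit, the keeper for that use moves alone, announces $i\in\{0,1\}$, and is fed $\mu_i$. It *lies* if $i$ differs from the bit produced.

### 5.2 Blocks and Forecast Phases

There are four kinds of block.

1. A **coin block** produces a uniform random bit.
2. A **gate block** reads two bits and produces the NAND of the announced values.
3. A **forecast block** has two new agents, a *bettor* and a *forecaster*. They simultaneously choose bits $a$ and $b$, respectively, and then a fair coin $c$ is drawn. The forecaster is settled, and wins if $a\ne b$. If $c=0$, the bettor is settled, and wins if $a=b$. If $c=1$, the bettor is fed nothing here. The block produces $a,b,c$.
4. A **payout block** belongs to an earlier bettor and reads one bit. If the announced value is 1, it feeds $z$ to that bettor with probability $\kappa$.

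Each forecast block has a **target** $B$, a bit determined later in the play. Its payout block will read a circuit output that computes $acB$. The **report** of the forecast block is
$$\xi=\varphi(1-2b)/\kappa .$$
The small deferred bet shifts the mixture at which the bettor is indifferent. As a result, the mean of $\xi$ tracks the conditional mean of $B$.

A **forecast phase** for targets $B_1,\dots,B_m$ consists of $K$ consecutive *sweeps*. Each sweep has one forecast block for each target. The forecast $\hat B_i$ is the average of the $K$ reports for $B_i$, clipped to $[0,1]$. Since $1/\kappa$ is an integer, $\hat B_i$ is a multiple of $1/K$.

### 5.3 The Game

Write $X[i\leftarrow\tau]$ for the vector $X$ with coordinate $i$ replaced by $\tau$. The next lemma is a bounded-degree form of Shen's arithmetization.

**Lemma 2.** From $\Phi$ one can compute in polynomial time an arithmetic formula $f_T$ in $n$ variables, indices $i_1,\dots,i_T$, and operations
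$$\mathrm{op}_t(\tau,v_0,v_1)\in\{\,v_0v_1,\ \ v_0+v_1-v_0v_1,\ \ (1-\tau)v_0+\tau v_1\,\}$$
with the following property. Define
$$f_{t-1}(X)=\mathrm{op}_t\big(X_{i_t},\,f_t(X[i_t\leftarrow0]),\,f_t(X[i_t\leftarrow1])\big).$$
Over any field, every $f_t$ has degree at most 3 in each variable, and $f_0$ is the constant truth value of $\Phi$.

Let $q$ and $K$ be powers of two, chosen in Appendix B. Let $\mathbb F$ be the field with $q$ elements. Let $\mathcal P$ be the set of univariate polynomials over $\mathbb F$ of degree at most 3, and put $m=|\mathcal P|=q^4$.

The game $G_\Phi$ begins with $T$ rounds. Round $t$ has a forecast phase with targets $B_{t,p}$ for $p\in\mathcal P$, followed by coin blocks that produce a uniform $\rho_t\in\mathbb F$. After round $T$, coin blocks produce a uniform $\theta\in\{0,1/K,\dots,(K-1)/K\}$.

To define the targets, put $X^0=0$ and $X^t=X^{t-1}[i_t\leftarrow\rho_t]$. For $p\in\mathcal P$ and $v\in\mathbb F$, set
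$$\Gamma_t(p)=\mathrm{op}_t\big(X^{t-1}_{i_t},p(0),p(1)\big),$$
$$Z_T(v)=\mathbf 1\{v=f_T(X^T)\},\qquad Z_{t-1}(v)=\max\{\hat B_{t,p}:\Gamma_t(p)=v\},\tag{1}$$
where an empty maximum is 0. The targets and the output bit are
$$B_{t,p}=\mathbf 1\{\theta<Z_t(p(\rho_t))\},\qquad O=\mathbf 1\{Z_0(1)>1/2\}.\tag{2}$$
These definitions are not circular, because each forecast is a function of the forecasters' actions alone.

All these quantities are computable from the bits produced so far, in time polynomial in $|\Phi|$, $q$ and $K$. The game continues with gate blocks for a NAND circuit that computes $O$ and, for every forecast block, its product $acB$. The payout blocks come next.

Finally, $O$ is read, and play visits a state $s_{\rm yes}$ exactly when the announced value is 1. In that case $z$ is fed to an *observer*, an agent who never moves. Play then enters the absorbing state.

The game is acyclic and 2×2, and each agent moves at most once.

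## 6 Theoretical Results

Complete proofs are in Appendices B–D.

**Theorem 1.** Let $R$ satisfy Assumption 1 and not be stop-Markov. From a QBF $\Phi$, one can compute in polynomial time an acyclic 2×2 SGRRM, in which every agent has template $R$, and an accuracy $\epsilon$. Both $1/\epsilon$ and $1/(1-\gamma)$ are polynomial in $|\Phi|$. Under **every** $\epsilon$-NE,
$$\Pr[\text{visit }s_{\rm yes}]\ge0.9\ \text{ if $\Phi$ is true},\qquad \Pr[\text{visit }s_{\rm yes}]\le0.1\ \text{ if $\Phi$ is false}.$$
The same holds for undiscounted total rewards.

Together with backward induction, this gives a classification.

**Theorem 2.** Fix a template $R$ satisfying Assumption 1, and restrict NASH($R$) to 2×2 games.

1. If $R$ is stop-Markov, the problem is solvable in polynomial time. One can also compute an $\epsilon$-NE whose policies depend only on time and the environment state.
2. Otherwise, the problem is PSPACE-complete.

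The next result concerns learning and function approximation. A *circuit policy* is a Boolean circuit that maps a history and private random bits to an action.

**Theorem 3.** Let $R$ be as in Theorem 1, and consider acyclic 2×2 instances of NASH($R$), with size as in Definition 3.

1. Unless PSPACE = BPP, no randomized polynomial-time algorithm outputs, on every instance and with probability at least $2/3$, circuit policies that form an $\epsilon$-NE.
2. Unless PSPACE = MA, there is no polynomial bound such that every instance has an $\epsilon$-NE in circuit policies of that size.

Simultaneous moves are needed for these conclusions. The following is an application of the threat construction of Thuijsman & Raghavan (1997).

**Proposition 1.** Suppose that at most one agent moves at each state. For arbitrary RMs with rewards in $[-1,1]$, policies forming an $\epsilon$-NE can be computed and executed in time polynomial in the description length, $1/\epsilon$ and $1/(1-\gamma)$.

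**Significance of Results:** Subramanian et al. (2026) attribute the exponential cost of their tabular algorithms to the table of joint actions. Our games have at most four joint actions per state, so RM memory is a separate obstacle. Theorem 3 applies even to a centralized learner that knows the dynamics and all the RMs. It therefore covers counterfactual updates, opponent models, and finite-precision networks of polynomial size.

Our games violate the assumption that one RM state determines the rest, and we do not claim that their stage equilibria are global optima or saddle points. Our results thus do not contradict guarantees stated under those assumptions.

## 7 Concluding Remarks

For fixed templates with an idle event, one property decides the complexity of approximate equilibrium in 2×2 games. If an earlier event can reverse an agent's preference between two later lotteries, the problem is PSPACE-complete. Otherwise the template is stop-Markov, and its state can be ignored.

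The lower bound has limitations. It is a worst-case result, and the polynomials in the reduction have large degree. It needs a growing number of agents and inverse-polynomial $\epsilon$ and $1-\gamma$. We do not settle the case where $\epsilon$ is a constant fraction of each agent's payoff range. The proof also uses independent randomization, so it does not cover equilibria with a mediator who sends private recommendations.

## A Appendix Preamble

Appendix B proves Lemmas 1 and 2 and Theorem 1. Appendix C proves Theorem 2 and Proposition 1. Appendix D proves Theorem 3.

## B Proof of Theorem 1

**Proof Sketch:** Keepers rarely lie, because nothing that happens later affects their rewards. Bettors randomize, because the immediate stakes exceed any possible threat. Each forecast phase then approximates all its targets under one common conditional distribution. Under that distribution, recursion (1) passes errors backwards without magnifying their mean. The forecasts therefore identify the honest prover's polynomial in every round.

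### B.1 The Two Ingredients

*Proof of Lemma 1.* If $F$ vanished on all words, $R$ would be stop-Markov. So some word $z$ has $F(z)\ne0$.

Suppose that every event $e$ satisfies $F_{\delta(u_I,e)}=\lambda_eF$ for some $\lambda_e\ge0$. Then $F(ew)=F(e)+\lambda_eF(w)$ for all $w$. By induction,
$$F(e^kz)-F(e^k)=\lambda_e^kF(z).$$
The left side is $F_u(z)$, where $u$ is the state reached by $e^k$. It takes finitely many values as $k$ varies, so $\lambda_e\in\{0,1\}$. Then $R$ is stop-Markov with $E_{\rm stop}=\{e:\lambda_e=0\}$, a contradiction.

Hence there is an event $e$ such that $F_u$, with $u=\delta(u_I,e)$, is not a nonnegative multiple of $F$. We claim that some rational linear combination $\nu$ of words has $F(\nu)>0>F_u(\nu)$.

- If $F_u$ is a negative multiple of $F$, take $z$ with coefficient $\operatorname{sign}F(z)$.
- Otherwise $F$ and $F_u$ are linearly independent. Their values on some two words form an invertible matrix, so we can solve $F(\nu)=1$ and $F_u(\nu)=-1$.

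Scale $\nu$ so that its positive and negative parts each have mass at most 1. Complete these parts to lotteries $\mu_0$ and $\mu_1$ by adding mass on the empty word, where both functions vanish. ∎

*Proof of Lemma 2.* We may assume that each variable occurs at most three times. To arrange this, replace the $k$ occurrences of a variable $x$ by new, innermost existential variables $y_1,\dots,y_k$. Then add clauses for the cycle of implications $x\to y_1\to\dots\to y_k\to x$.

Write a negated variable as $1-X_i$, and let
$$f_T=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$
This polynomial has degree at most 3 in each variable and agrees with the quantifier-free formula on $\{0,1\}^n$.

Process the quantifiers from the inside out, numbering operations from $T=n(n+1)$ downwards. For each quantifier, first apply $(1-\tau)v_0+\tau v_1$ to each of the $n$ variables. Such a step preserves values on $\{0,1\}^n$, reduces the degree in its variable to at most 1, and raises no degree. The polynomial is then multilinear.

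Next apply $v_0v_1$ for a universal quantifier, or $v_0+v_1-v_0v_1$ for an existential one. This eliminates the quantified variable, gives the correct Boolean values, and leaves all degrees at most 2. After the last quantifier, only the truth value remains. ∎

### B.2 Equilibrium Forecasts

Until the last step of Section B.4, we use undiscounted total rewards. Fix an arbitrary $\eta$-NE $\pi$ of $G_\Phi$. All probabilities refer to play under $\pi$. Let $J$ be the number of keepers, let $\mathsf{Lie}$ be the event that some keeper lies, and put $\lambda=\Pr[\mathsf{Lie}]$.

**Lemma 3.** $\lambda\le J\eta/\Delta$.

*Proof.* When a keeper moves, its RM is in state $u_I$ if its bit is 0, and in state $\delta(u_I,e)$ if its bit is 1. Its only remaining rewards come from the lottery it selects. By Lemma 1, switching to truthful announcements gains at least $\Delta$ times its probability of lying. That probability is therefore at most $\eta/\Delta$. Sum over the keepers. ∎

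**Lemma 4.** Consider a forecast block with target $B$ and report $\xi$. Let $h$ and $h'$ be the histories at its entry and exit, and put $M=\mathbb E[B\mid h]$ and $M'=\mathbb E[B\mid h']$. Then
$$\mathbb E\big|\mathbb E[\xi\mid h]-M\big|\le\frac2\kappa\big(64\eta+\lambda+\mathbb E|M'-M|\big).$$

*Proof.* **Incentives.** Fix $h$ of positive probability. Let $x=\Pr[a=1\mid h]$ and $y=\Pr[b=1\mid h]$.

Let $W$ be the value announced in the bettor's payout block. Let $\psi=F_u(z)$, where $u$ is the bettor's RM state on entering that block. Then $|\psi|\le C$, and $\psi=\varphi$ whenever $c=1$. Let $\omega_i$ be the expectation of $W\psi$ when the bettor plays $i$ at $h$ and everyone else follows $\pi$. This is defined even if action $i$ has probability zero.

The advantages of action 1 over action 0, for the bettor and the forecaster, are
$$\alpha_{\rm b}=y-\tfrac12+\kappa(\omega_1-\omega_0),\qquad \alpha_{\rm f}=1-2x.\tag{3}$$
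Whatever happens later, $|\kappa(\omega_1-\omega_0)|\le2\kappa C=1/8$.

Writing $\alpha^\pm$ for positive and negative parts, the gains from switching to a best action at $h$ are
$$g_{\rm b}=(1-x)\alpha_{\rm b}^++x\alpha_{\rm b}^-,\qquad g_{\rm f}=(1-y)\alpha_{\rm f}^++y\alpha_{\rm f}^-.$$
Each of these agents moves only once, so its policy does not affect the distribution of $h$. It can switch at every $h$ simultaneously. Hence $g=g_{\rm b}+g_{\rm f}$ satisfies $\mathbb Eg\le2\eta$.

**Both actions are on the path.** Suppose that $g<1/32$. If $y<1/4$, then $\alpha_{\rm b}<-1/8$, so $g_{\rm b}\ge x/8$ and $x<1/4$. This gives $\alpha_{\rm f}>1/2$ and $g_{\rm f}>3/8$, a contradiction. The case $y>3/4$ is symmetric.

Thus $y\in[1/4,3/4]$, and $g_{\rm f}\ge|1-2x|/4$. It follows that $x\in[1/4,3/4]$, and therefore $|\alpha_{\rm b}|\le4g$.

**The deferred bet.** Continue to suppose that $g<1/32$. Put
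$$\ell=\Pr[\mathsf{Lie}\mid h],\qquad d=\mathbb E\big[|M'-M|\,\big|\,h\big],\qquad \beta=\mathbb E[B\mid h,a=c=1].$$
Outside $\mathsf{Lie}$, we have $W\psi=\varphi\,acB$. On $\mathsf{Lie}$, the two sides differ by at most $2C$. Each value of $a$ has conditional probability at least $1/4$, so
$$|\omega_0|\le8C\ell,\qquad|\omega_1-\varphi\beta/2|\le8C\ell .$$
The event $\{a=c=1\}$ is determined by $h'$ and has conditional probability at least $1/8$. Hence $|\beta-M|\le8d$. Substituting these bounds into (3) gives
$$\big|y-\tfrac12+\tfrac12\kappa\varphi M\big|\le4g+16\kappa C\ell+4\kappa d\le32g+\ell+d.\tag{4}$$

If instead $g\ge1/32$, the left side of (4) is at most $1\le32g$. So the bound $32g+\ell+d$ holds for every $h$. The left side equals $\frac\kappa2|\mathbb E[\xi\mid h]-M|$. Taking expectations proves the lemma. ∎

Later agents can react to actions taken during a phase, so conditional expectations may change while the forecasts are being made. The sweeps control this effect. For a given phase, let $\mathcal H_k$ be the history after $k$ sweeps. For a random variable $Y$, define
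$$\mathsf{Av}\,Y=\frac1K\sum_{k=0}^{K-1}\mathbb E[Y\mid\mathcal H_k].$$
This operator is linear and monotone, and it satisfies $\mathbb E[\mathsf{Av}\,Y]=\mathbb EY$. It is the same operator for all targets of the phase.

**Lemma 5.** In a phase with $m$ targets,
$$\mathbb E\max_i|\hat B_i-\mathsf{Av}\,B_i|\le\zeta:=\frac m\kappa\Big(128\eta+2\lambda+\frac3{\sqrt K}\Big).$$

*Proof.* Fix $i$. Put $M_k=\mathbb E[B_i\mid\mathcal H_k]$ and $d_k=\|M_k-M_{k-1}\|_2$. Martingale increments are orthogonal, so $\sum_kd_k^2\le\operatorname{Var}B_i\le1/4$. By Cauchy–Schwarz,
$$\frac1K\sum_{k=1}^Kd_k\le\frac1{2\sqrt K}.$$

Consider the block for $B_i$ in sweep $k$, with entry history $h_k$ and report $\xi_k$. With $M,M'$ as in Lemma 4, the sequence $M_{k-1},M,M',M_k$ is a martingale. Orthogonality gives $\|M-M_{k-1}\|_2\le d_k$ and $\|M'-M\|_2\le d_k$. Lemma 4 now yields
$$\mathbb E\big|\mathbb E[\xi_k\mid h_k]-M_{k-1}\big|\le\frac1\kappa(128\eta+2\lambda+3d_k).$$

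The variables $\xi_k-\mathbb E[\xi_k\mid h_k]$ are martingale differences with second moments at most $1/\kappa^2$. Their average has $L^2$ norm at most $1/(\kappa\sqrt K)$. Combining the bounds,
$$\mathbb E\Big|\frac1K\sum_k\xi_k-\mathsf{Av}\,B_i\Big|\le\frac1\kappa\Big(128\eta+2\lambda+\frac5{2\sqrt K}\Big).$$
Clipping cannot increase this error, since $\mathsf{Av}\,B_i\in[0,1]$. Finally, bound the maximum over $i$ by the sum. ∎

### B.3 Errors Only Add Up

Define the *honest polynomial* $p_t^*(\tau)=f_t(X^{t-1}[i_t\leftarrow\tau])$, and put $Y_t=f_t(X^t)$. By Lemma 2, $p^*_t\in\mathcal P$ and
$$p_t^*(\rho_t)=Y_t,\qquad\Gamma_t(p_t^*)=Y_{t-1}.\tag{5}$$
The polynomial $p_t^*$ is determined before round $t$ begins. We measure errors by
$$D_t=\max_v\big|Z_t(v)-\mathbf 1\{v=Y_t\}\big|,\qquad \mathrm{err}_t=\max_p\big|\hat B_{t,p}-\mathbf 1\{p=p_t^*\}\big|.$$

**Lemma 6.** For every $t\in\{1,\dots,T\}$, we have $D_{t-1}\le\mathrm{err}_t$ and
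$$\mathbb E\,\mathrm{err}_t\le\mathbb ED_t+3/q+\zeta .$$

*Proof.* By (5), the maximum defining $Z_{t-1}(v)$ includes $p_t^*$ exactly when $v=Y_{t-1}$. In that case it lies in $[1-\mathrm{err}_t,1]$. Otherwise it lies in $[0,\mathrm{err}_t]$. This proves the first claim.

Let $\mathsf{Av}$ be the operator of the phase in round $t$. The number $Z_t(p(\rho_t))$ is a multiple of $1/K$ in $[0,1]$, and it is determined before $\theta$ is drawn. Hence (2) gives $\mathsf{Av}\,B_{t,p}=\mathsf{Av}\,Z_t(p(\rho_t))$. By (5),
$$\big|Z_t(p(\rho_t))-\mathbf 1\{p(\rho_t)=p_t^*(\rho_t)\}\big|\le D_t .$$

Given any history in this phase, $p_t^*$ is fixed and $\rho_t$ is uniform. Distinct members of $\mathcal P$ agree at no more than three points. So $\mathsf{Av}\,\mathbf 1\{p(\rho_t)=p_t^*(\rho_t)\}$ equals 1 if $p=p_t^*$, and lies in $[0,3/q]$ otherwise. By monotonicity,
$$\max_p\big|\mathsf{Av}\,B_{t,p}-\mathbf 1\{p=p_t^*\}\big|\le\mathsf{Av}\,D_t+3/q .$$
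Take expectations and apply Lemma 5. ∎

### B.4 Choice of Parameters

Choose the parameters in the following order.

1. Let $q$ be the least power of two with $q\ge600T^2$. The field can be constructed by exhaustive search in time polynomial in $q$.
2. Let $K$ be the least power of two with $3m/(\kappa\sqrt K)\le1/(400T^2)$. This fixes the states, the agents and the number $J$, all polynomial in $|\Phi|$.
3. Let $\eta$ be the largest unit fraction with $(m/\kappa)(128+2J/\Delta)\eta\le1/(400T^2)$.

By Lemma 3, $\zeta\le1/(200T^2)$ and $\lambda\le1/800$. Since $D_T=0$, Lemma 6 gives
$$\mathbb E\,\mathrm{err}_t\le T(3/q+\zeta)\le\frac1{100T}\qquad\text{for all }t.$$
Markov's inequality and a union bound show that
$$\Pr\big[\text{no keeper lies, and }\mathrm{err}_t<\tfrac12\text{ for all }t\big]\ge1-\tfrac1{50}-\tfrac1{800}>0.9.\tag{6}$$
On this event $D_0<1/2$, so $O$ equals the truth value $Y_0$. The circuit also computes and announces $O$ correctly. This proves the undiscounted claim.

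It remains to introduce discounting. Each agent is fed a bounded number of letters, so its absolute rewards sum to at most a constant $C'$ depending only on $R$. Play is absorbed within $|S|$ steps. Under any profile, discounting therefore changes each value by at most $C'|S|(1-\gamma)$.

Set $1-\gamma=\eta/(3C'|S|)$, taking $C'$ to be a positive integer, and set $\epsilon=\eta/3$. Every discounted $\epsilon$-NE is then an undiscounted $\eta$-NE, so (6) applies to it. ∎

## C Proof of Theorem 2 and Proposition 1

**Proof Sketch:** The observer's value gives hardness. The upper bounds truncate the game and use backward induction, as in Kearns et al. (2000). In general the recursion is evaluated depth first. For stop-Markov templates, its whole table is small.

*Hardness.* In $G_\Phi$, the observer's discounted value is within $\eta/3$ of $\varphi\Pr[\text{visit }s_{\rm yes}]$. By Theorem 1, its coordinate in any valid output has absolute value greater than $1/2$ exactly when $\Phi$ is true.

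*Polynomial space.* Choose a polynomially bounded $H$ such that discarding rewards after $H$ steps changes every value by at most $\epsilon/4$. An $\epsilon/2$-NE of the truncated game, extended arbitrarily, is an $\epsilon$-NE. Let $\epsilon'=\epsilon/(6H)$.

Put $\tilde V_H=0$. For $t<H$, a state $s$ and a joint RM state $\mathbf u$, form the stage game
$$\tilde Q^j(\mathbf a)=\sum_{s'}P(s'\mid s,\mathbf a)\big[\sigma(u^j,u'^j)+\gamma\tilde V^j_{t+1}(s',\mathbf u')\big],\tag{7}$$
where $\mathbf u'$ is the joint RM state after entering $s'$.

This game has an exact NE. Rounding its probabilities to a grid of suitable inverse-polynomial spacing leaves an $\epsilon'$-NE. Let $\pi_t(s,\mathbf u)$ be the lexicographically first $\epsilon'$-NE on that grid. Let $\tilde V_t(s,\mathbf u)$ be its payoff vector, rounded to multiples of $\epsilon'$.

Backward induction gives two bounds at every history ending in $(t,s,\mathbf u)$:

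- Agent $j$'s continuation value under $\pi$ is within $(H-t)\epsilon'$ of $\tilde V^j_t$, since each step adds one rounding error.
- Its best continuation value is at most $\tilde V_t^j+2(H-t)\epsilon'$, since each step adds one rounding error and one stage-game error.

Hence $\pi$ is an $\epsilon/2$-NE of the truncated game, and $\tilde V_0$ at the initial states is a valid output.

Evaluate (7) recursively, storing the $|S|$ successor vectors at each level and enumerating the grid. The depth is $H$, and each level uses polynomial space. The same procedure computes the policy at any given history.

*Stop-Markov templates.* Replace the bracket in (7) by
$$F(L^j(s'))+\gamma\,\mathbf 1\{L^j(s')\notin E_{\rm stop}\}\,\tilde V^j_{t+1}(s').$$
The recursion no longer involves $\mathbf u$. The two bounds above hold for agent $j$ at every history in which it has not seen a stop event. After a stop event, its rewards vanish under all policies. The table has $H|S|$ entries, and grid search in a 2×2 stage game takes polynomial time. This completes the proof of Theorem 2. ∎

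*Proof of Proposition 1.* Truncate as above. For each $j$, consider the turn-based zero-sum game in which $j$ maximizes its reward and all other agents minimize it. Backward induction over $(t,s,u^j)$ computes its value $\underline V^j$ and pure optimal strategies in polynomial time.

Each agent tracks the $N$ RM states separately. Everyone plays their own maximizing strategy until some agent first departs from it. From then on, the others play the minimizing strategy against that agent.

At a history with no departure, conforming gives $j$ a continuation value of at least $\underline V^j$. Departing gives it at most $\underline V^j$. The profile is therefore an exact NE of the truncated game, and an $\epsilon$-NE of the original game. ∎

## D Proof of Theorem 3

**Proof Sketch:** Simulating an equilibrium decides the formula. The forecasts also supply an interactive proof of the answer, so small equilibrium policies would be checkable certificates.

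*Part 1.* Run the algorithm on $G_\Phi$, simulate one play with the returned circuits, and accept if $s_{\rm yes}$ is visited. By Theorem 1, the answer is correct with probability at least $(2/3)(0.9)=0.6$, up to negligible error in sampling rational probabilities. Repetition and majority voting put QBF in BPP.

*Part 2.* Suppose that polynomial-size equilibrium circuits always exist. We use such circuits for $G_\Phi$ as a certificate that $\Phi$ is true.

The verifier simulates the $T$ rounds with its own randomness. After the forecast phase of round $t$, and before drawing $\rho_t$, it sets $p_t$ to be the first polynomial maximizing $\hat B_{t,p}$. It accepts exactly when
$$\Gamma_1(p_1)=1,\qquad\Gamma_{t+1}(p_{t+1})=p_t(\rho_t)\ \ (t<T),\qquad p_T(\rho_T)=f_T(X^T).$$

If $\Phi$ is true and the circuits form an $\epsilon$-NE, then (6) gives $p_t=p_t^*$ for all $t$ with probability greater than 0.9. By (5), the verifier then accepts.

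If $\Phi$ is false, consider arbitrary circuits. Passing the first test forces $p_1\ne p_1^*$. Whenever $p_t\ne p_t^*$, we have $p_t(\rho_t)\ne Y_t$ except with conditional probability at most $3/q$. In that case, passing the next test forces $p_{t+1}\ne p_{t+1}^*$ if $t<T$, and is impossible if $t=T$. The verifier therefore accepts with probability at most $3T/q<0.1$.

Thus QBF is in MA. Since both BPP and MA are contained in PSPACE, the two parts follow. ∎
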